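# Exact Control of Semilinear Waves by Uniformly Small Boundary Data, and a Limit to Error Estimates for Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the wave equation with a polynomial nonlinearity of odd degree $p$, vanishing at the origin, in a smooth bounded convex domain of $\mathbb R^d$. A Dirichlet control acts on the whole boundary for a time larger than the diameter. We assume that $p\ge5$ and $d\ge2$, or that $p=3$ and $d\ge5$. For smooth data whose solution stays smooth in the region that the boundary cannot influence, we prove that the exact null controls are uniformly dense among the continuous boundary functions with compatible initial and final values. If the initial position vanishes on the boundary, such data are therefore driven exactly to rest, in a fixed time, by controls of arbitrarily small amplitude. For these equations, the residual-based error estimates known for physics-informed neural networks in linear control have no counterpart that is uniform over networks: all residuals and the control error can tend to zero uniformly while the state error tends to infinity. This cannot happen in one space dimension.

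**Keywords** Semilinear wave equation · Exact boundary controllability · Physics-informed neural networks · Nonlinear geometric optics

**Mathematics Subject Classification** 93B05 · 35L71 · 65M15

## 1 Introduction

In the linear theory of Russell [17] and Lions [11], the cost of stopping a wave from the boundary is comparable to the size of the wave. An observability inequality bounds the cost from above, and continuous dependence on the boundary data bounds it from below.

García-Cervera, Kessler and Periago [6] built an error analysis of physics-informed neural networks (PINNs) on these two facts. A network is trained to reduce the residuals of the equation and of the initial, boundary and final conditions, and its trace serves as the control. For linear problems, they estimate the error in the control in terms of the residuals. They then estimate the error in the state in terms of the residuals and the control error. They also apply the algorithm to a semilinear wave equation, and they leave error estimates for nonlinear equations as an open problem.

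Semilinear waves are known to be controllable in a fixed time when the nonlinearity exceeds linear growth by at most suitable logarithmic factors [3, 13, 20]. For subcritical defocusing powers, large data are controlled in a time that depends on their size [5, 10], or in a fixed time if their low frequencies are small [4]. None of these results gives small controls for large data in a fixed time.

The closest instability result is due to Christ, Colliander and Tao [2, Theorem 6]. They show that concentrated data, small in a Sobolev norm that does not control $L^p$, can generate large low frequencies. Concentrated oscillations also underlie the nonunique weak solutions of Qu and Zhang [16]. One might hope to exclude such effects by working with smooth solutions and measuring every residual in the maximum norm.

We show that this is not enough. Our setting is a smooth convex domain, controlled on its whole boundary for longer than its diameter, and a polynomial nonlinearity of odd degree $p$, with $p\ge5$, $d\ge2$ or $p=3$, $d\ge5$. Theorem 3.1 starts from any smooth function that solves the equation in the two regions determined by its initial and final data. It produces exact smooth solutions with the same initial and final data that converge to this function, in $L^2$ in the interior and *uniformly on the boundary*. The density of exact controls follows (Theorem 3.2), and so does the failure of the error estimates (Corollary 3.1). For instance, every smooth state of the defocusing quintic equation in the unit ball of $\mathbb R^3$, with position vanishing on the sphere, can be stopped in any time $T>2$ by a control satisfying $|u|\le\varepsilon$. We know of no earlier result of this kind.

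Several tools are borrowed. The nonlinear effects of focusing were studied by Joly, Métivier and Rauch [8], and our expansions are of the diffractive type developed in [9]. Removing an error by successively faster oscillations goes back to Nash [14]. Creating new forces through the nonlinearity is the principle of Agrachev and Sarychev [1]. Our linear corrector follows the extension method of Russell [17] and Littman [12].

## 2 Problem Setup and Description of the Construction

Except in Sect. 4.2, we make the following assumption.

**(H)** $\Omega\subset\mathbb R^d$ is a bounded convex domain with $C^\infty$ boundary, and $T>\operatorname{diam}\Omega$. The function $f$ is a real polynomial of odd degree $p$, with $f(0)=0$ and leading coefficient $c\neq0$. Either $p\ge5$ and $d\ge2$, or $p=3$ and $d\ge5$.

We write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times[0,T]$, $\Box=\partial_t^2-\Delta$, $\mathcal P(y)=\Box y+f(y)$, and
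$$\|w\|_*=\max_\Sigma|w|+\max_{0\le t\le T}\|w(\cdot,t)\|_{L^2(\Omega)}.$$

### 2.1 Semilinear Wave Equation

A *null control* for the data $(y^0,y^1)$ is the trace $u=y|_\Sigma$ of a function $y\in C^\infty(\overline Q)$ such that
$$\mathcal P(y)=0\ \text{ in }Q,\qquad (y,y_t)|_{t=0}=(y^0,y^1),\qquad (y,y_t)|_{t=T}=(0,0).\tag{1}$$
Let $\rho(x)=\operatorname{dist}(x,\partial\Omega)$, and split $\overline Q$ into the disjoint sets
$$\mathcal D_0=\{t\le\rho(x)\},\qquad \mathcal D_T=\{t\ge T-\rho(x)\},\qquad \mathcal V=\{\rho(x)<t<T-\rho(x)\}.$$
No control affects the solution on $\mathcal D_0$. We call $(y^0,y^1)$ *admissible* if they are the initial data of a function in $C^\infty(\overline Q)$ that solves the equation on $\mathcal D_0$. This condition is clearly necessary for a null control to exist.

For a unit vector $\omega$, put
$$\theta=t-\omega\cdot x,\qquad X=\partial_t+\omega\cdot\nabla,\qquad I_\omega=\{s:\ 0<s+\omega\cdot x<T\ \text{ for all }x\in\overline\Omega\}.$$
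The slab $\{\theta\in I_\omega\}$ crosses $\overline Q$ without meeting $t=0$ or $t=T$.

These slabs have union $\mathcal V$. Indeed, let $h_x(\omega)=\max_{\tilde x\in\overline\Omega}\omega\cdot(\tilde x-x)$. Then $\theta\in I_\omega$ means $h_x(-\omega)<t<T-h_x(\omega)$. These intervals are nonempty and depend continuously on $\omega$, which ranges over a connected sphere. Their union is thus an interval, and $\min_\omega h_x(\omega)=\rho(x)$ by convexity.

When $\omega$ is fixed, we rotate it to $e_1$, write $x=(x_1,x')$, and use $(x,\theta)$ as coordinates. Then
$$X=\partial_{x_1},\qquad \Box=2X\partial_\theta-X^2-\Delta_{x'}.\tag{2}$$

### 2.2 Residuals of the PINNs Algorithm

In [6], a homogeneous Dirichlet condition is imposed on a part $\Gamma_D$ of the boundary, and the loss function contains six residuals. We measure all of them in the maximum norm:
$$\begin{aligned}\mathcal E_\infty(\hat y)={}&\|\mathcal P(\hat y)\|_\infty+\sup_{\Gamma_D\times[0,T]}|\hat y|+\|\hat y(\cdot,0)-y^0\|_\infty+\|\hat y_t(\cdot,0)-y^1\|_\infty\\&+\|\hat y(\cdot,T)\|_\infty+\|\hat y_t(\cdot,T)\|_\infty.\end{aligned}$$
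Up to a constant, $\mathcal E_\infty$ bounds the $L^2$ norms of the residuals. It also bounds the training error on *every* training set whose weights are nonnegative and have bounded sum.

### 2.3 Outline of the Construction

**Step 1: Correction.** An approximate solution with a very small residual is corrected to an exact one, without changing its initial or final data.

**Step 2: Averaging.** A fast oscillation $U$ acts on the slow part $v$ of a solution through the average of $f(v+U)$.

**Step 3: Focusing.** Many thin beams are small on the boundary and large at their foci. For $p\ge5$, their averages produce any force supported in the interior of $\mathcal V$. For $p=3$, they produce derivatives of small functions. This suffices to create and absorb a second wave inside the domain, which then produces the desired force.

**Step 4: Cancellation.** The residual of the target function is cancelled by finitely many such forces.

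## 3 Density of Exact Controls and Generalization Error

We write $H^j=H^j(Q)$ and fix $k=d+1$, so that $H^k$ is an algebra embedded in $C(\overline Q)$. We denote by $\mathcal Z$ the space of $w\in C^\infty(\overline Q)$ with $w=w_t=0$ at $t=0$ and at $t=T$.

### 3.1 Exact Correction of Approximate Solutions

**Lemma 3.1** *Let $V_0\in C^\infty(\overline Q)$ be constant on $\{\theta\in J\}$, for some $\omega$ and some nonempty open interval $J\Subset I_\omega$. There are linear operators $S$ and $K$ on $L^2(Q)$ such that:*

1. *$S:H^j\to H^{j+1}$ and $K:L^2\to H^j$ are bounded for every integer $j\ge0$;*
2. *$\Box S=I+K$, and $S$ maps $C^\infty(\overline Q)$ into $\mathcal Z$;*
3. *$I+K+V_0S$ is invertible on $L^2(Q)$.*

*Proof* Choose $\delta>0$ and $\chi\in C_c^\infty(\mathbb R^d)$, equal to 1 near $\overline\Omega$, whose support has diameter less than $T-2\delta$. Given $h$, extend it to $\mathbb R^{d+1}$ by Stein's operator, which is bounded on every $H^j$ [18, Chap. VI]. Solve $\Box w=h$ with zero data at $t=0$. Let $\tilde w$ be the free wave with data $(\chi w,\chi w_t)$ at $t=T$. Take a smooth $\eta(t)$ that vanishes near 0 and equals 1 for $t\ge\delta$, and set $S_0h=(w-\eta\tilde w)|_Q$. Then
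$$\Box S_0h=h+K_0h,\qquad K_0h=-\eta''\tilde w-2\eta'\tilde w_t.$$
Energy estimates give the bounds for $S_0$. For $x\in\overline\Omega$ and $t\le\delta$, the formula for $\tilde w(x,t)$ involves the fundamental solution only strictly inside the light cone, where it is smooth. So $S_0$ and $K_0$ satisfy 1 and 2.

We claim that $(\Box+V_0)\mathcal Z$ is dense in $L^2(Q)$. Let $\varphi$ be orthogonal to it. Extend $\varphi$ by zero and $V_0$ smoothly. Then $(\Box+V_0)\varphi=0$ in $\mathbb R^d\times(0,T)$. Let $m$ be the value of $V_0$ on the slab. There we mollify in $\theta$ and take the Fourier transform in $x$, which is entire. By (2),
$$2i\xi_1\partial_\theta\hat\varphi+(|\xi|^2+m)\hat\varphi=0.$$
If $\xi_1^ja_j(\xi',\theta)$ were the first nonzero term of the Taylor series of $\hat\varphi$ in $\xi_1$, we would have $(|\xi'|^2+m)a_j=0$. This is impossible because $d\ge2$. Hence $\varphi$ vanishes on the slab.

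The parts of $\varphi$ above and below the slab are then solutions separately. The first vanishes near $t=0$ and the second near $t=T$. Uniqueness for the Cauchy problem gives $\varphi=0$, which proves the claim.

The operator $A=I+K_0+V_0S_0$ is a compact perturbation of the identity. Let $h_1,\dots,h_N$ be an orthonormal basis of its kernel. By the claim, there are $w_1,\dots,w_N\in\mathcal Z$ such that the functions $(\Box+V_0)w_j$ span a complement of its range. The operators
$$S=S_0+\sum_j(\cdot,h_j)_{L^2}\,w_j,\qquad K=K_0+\sum_j(\cdot,h_j)_{L^2}\,\Box w_j$$
have all three properties. □

Until the end of Sect. 3.3, we fix such operators and a function $\bar y\in C^\infty(\overline Q)$. A potential $V\in L^\infty(Q)$ is *regular* if $A_V=I+K+VS$ is invertible on $L^2(Q)$.

**Lemma 3.2** *(a) If $V_n$ converges weakly-∗ in $L^\infty$ to a regular potential $V$, then $V_n$ is regular for large $n$, and the inverses $A_{V_n}^{-1}$ are uniformly bounded on $L^2$.*

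*(b) If $V$ is smooth and regular, then $(\Box+V)w=r$ has a solution $w\in\mathcal Z$ for every smooth $r$. Moreover,*
$$\|A_V^{-1}\|_{H^k\to H^k}\le C(1+\|V\|_{C^k})^k\big(1+\|A_V^{-1}\|_{L^2\to L^2}\big).$$

*Proof* (a) The operators have index zero, so a uniform lower bound suffices. Suppose that, along a subsequence, $\|h_n\|_{L^2}=1$, $A_{V_n}h_n\to0$ and $h_n\rightharpoonup h$. By compactness, $Sh_n\to Sh$ and $Kh_n\to Kh$ strongly. Hence $A_Vh=0$, and so $h=0$. But then $h_n=A_{V_n}h_n-Kh_n-V_nSh_n\to0$, a contradiction.

(b) If $h=A_V^{-1}r$, then $h=r-Kh-VSh$. Inductively, for $j\ge1$, we have $h\in H^j$ and
$$\|h\|_{H^j}\le\|r\|_{H^j}+C_j(1+\|V\|_{C^j})\|h\|_{H^{j-1}}.$$
Take $w=Sh$. □

By a *nonlinearity* we mean a polynomial $F(x,t,s)$ in $s$, of degree at most $p$, with coefficients in $C^\infty(\overline Q)$. We define
$$\mathcal Y(F)=\{y\in\bar y+\mathcal Z:\ \Box y+F(y)=0\ \text{ and }\ \partial_sF(y)\text{ is regular}\}.$$

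**Lemma 3.3** *Let $F_n$ be nonlinearities and $y_n\in\bar y+\mathcal Z$. Put*
$$r_n=\Box y_n+F_n(y_n),\qquad M_n=1+\sum_{j=1}^p\|\partial_s^jF_n(y_n)\|_{C^k}.$$
*Assume that $V_n=\partial_sF_n(y_n)$ converges weakly-∗ to a regular potential, and that $M_n^{2k+1}\|r_n\|_{C^k}\to0$. Then, for large $n$, there are $w_n$ with $y_n+w_n\in\mathcal Y(F_n)$ and $\|w_n\|_\infty\to0$.*

*Proof* With $w_n=Sh$, the equation becomes
$$h=-A_{V_n}^{-1}\Big(r_n+\sum_{j=2}^p\frac{\partial_s^jF_n(y_n)}{j!}(Sh)^j\Big).$$
By Lemma 3.2, $A_{V_n}^{-1}$ has norm $O(M_n^k)$ on $H^k$. Consider the ball of $H^k$ of radius $CM_n^k\|r_n\|_{C^k}$, with $C$ large. On it, the right-hand side has Lipschitz constant $O(M_n^{2k+1}\|r_n\|_{C^k})$. For large $n$ it is thus a contraction of the ball into itself.

The fixed point satisfies $h=-Kh-\Box y_n-F_n(y_n+Sh)$. Since $S$ gains a derivative, $h$ is smooth, and so $w_n\in\mathcal Z$. Finally, $M_n\|w_n\|_\infty\to0$, so the new potential is regular by Lemma 3.2(a). □

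We shall often use the case of a constant sequence $y_n=y$:

**(P)** *If the coefficients of $F_n$ converge to those of $F$ in $C^k$, then every $y\in\mathcal Y(F)$ is a uniform limit of elements of $\mathcal Y(F_n)$.*

### 3.2 Oscillating Solutions

Fix $\omega$. Let $\mathbb T$ be a torus with variables $(\alpha,\beta,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-1}$. The period in $\alpha$ is $2\pi$, and the other periods are arbitrary. A *profile* is a smooth real function $W$ on $\overline Q\times\mathbb T$ that is independent of $(\alpha,\beta,z)$ when $\theta$ lies outside some compact subinterval of $I_\omega$. We denote its mean over $\mathbb T$ by $\langle W\rangle$ and set
$$W^\lambda(x,t)=W(x,t,\lambda^2\theta,\lambda\theta,\lambda x'),\qquad\lambda\in\mathbb N.$$
By (2),
$$\Box(W^\lambda)=(\lambda^2LW+\lambda MW+\Box W)^\lambda,\tag{3}$$
where $L=2X\partial_\alpha-\Delta_z$ and $M=2X\partial_\beta-2\nabla_{x'}\cdot\nabla_z$.

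Every nonconstant Fourier mode on $\mathbb T$ gives a spatial frequency that tends to infinity with $\lambda$. By the Riemann–Lebesgue lemma,
$$W^\lambda\overset{*}{\rightharpoonup}\langle W\rangle\ \text{ in }L^\infty(Q),\qquad \int_\Omega W^\lambda dx\to\int_\Omega\langle W\rangle\,dx\ \text{ uniformly in }t.\tag{4}$$

**Lemma 3.4** *Let $F$ be a nonlinearity. Let $U$ and $B$ be profiles, with $U$ of zero mean in $\alpha$. Put $\overline F(s)=\langle F(s+U)-B\rangle$, and let $v\in\mathcal Y(\overline F)$. For large $\lambda$ there is*
$$y_\lambda\in\mathcal Y\big(F-(B+\lambda^2LU)^\lambda\big)$$
*such that*
$$\limsup_{\lambda\to\infty}\|y_\lambda-v\|_*\le[U]:=\max_{\Sigma\times\mathbb T}|U|+|\Omega|^{1/2}\max_{\overline Q}\langle U^2\rangle^{1/2}.$$

*Proof* We first solve two linear problems. Let $R$ be a profile with $\langle R\rangle=0$. It is supported in a compact part of the slab. Write $R=R'+R''$, where $R''$ is the mean of $R$ in $(\alpha,z)$. There are profiles $Z'$ and $Z''$, supported in the slab, such that
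$$LZ'=-R',\qquad LZ''=0,\qquad MZ''=-R''.\tag{5}$$
To construct them, extend $R$ in $x$ at fixed $\theta$ by a linear extension operator. On the mode $e^{i(m\alpha+\xi\cdot z)}$, the operator $L$ acts as $2imX+|\xi|^2$. If $m=0$ and $\xi\ne0$, we divide by $|\xi|^2$. If $m\ne0$, we integrate this ordinary differential equation from $x_1=0$. Its propagator has modulus one, and derivatives cost only powers of $|\xi|$, so the resulting series $Z'$ is smooth. For $Z''$, which we take independent of $(\alpha,z)$, we solve $2X\partial_\beta Z''=-R''$ by two integrations.

Next we construct a polynomial $W=v+U+O(\lambda^{-1})$ in $\lambda^{-1}$, with profiles as coefficients, for which
$$\mathcal R(W)=\lambda^2L(W-U)+\lambda MW+\Box W+F(W)-B$$
vanishes to any prescribed order. Since $MU$ has zero mean in $\alpha$, (5) gives $Z$ with $LZ=-MU$. For $W=v+U+\lambda^{-1}Z$ we obtain $\mathcal R(W)=R_0+O(\lambda^{-1})$, where
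$$\langle R_0\rangle=\Box v+\overline F(v)=0.$$

Suppose that $\mathcal R(W)=\lambda^{-j}R_j+O(\lambda^{-j-1})$. If $j\ge1$, first add $\lambda^{-j}w$ to $W$, where $w\in\mathcal Z$ is given by Lemma 3.2(b) and solves
$$\Box w+\partial_s\overline F(v)\,w=-\langle R_j\rangle.$$
This replaces $R_j$ by $R_j+\Box w+\partial_sF(v+U)w$, which has zero mean. Thus, for every $j\ge0$, we may apply (5) to $R_j$. Adding $\lambda^{-j-2}Z'+\lambda^{-j-1}Z''$ to $W$ then gives $\mathcal R(W)=O(\lambda^{-j-1})$.

Stop when $\mathcal R(W)=O(\lambda^{-N})$ with $N>2k(2k+2)$. By construction, $W^\lambda\in\bar y+\mathcal Z$. By (3), its residual in the required equation is $O(\lambda^{2k-N})$ in $C^k$. The quantity $M_n$ of Lemma 3.3 is $O(\lambda^{2k})$. By (4), $\partial_sF(W^\lambda)$ converges weakly-∗ to the regular potential $\partial_s\overline F(v)$. Lemma 3.3 gives $y_\lambda$ with $\|y_\lambda-v-U^\lambda\|_\infty\to0$. The estimate follows from (4) applied to $U^2$. □

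### 3.3 Focused Beams

We use only the first $q\le d-1$ components of $z$, and still call them $z$. For $0<\tau\le1$ and $m=1,2$, define
$$\gamma_m(\sigma,z)=(\tau-i\sigma)^{-q/2}\exp\Big(-\frac{m|z|^2}{2(\tau-i\sigma)}\Big),\qquad b_m(\sigma,z)=\sum_{j\in\mathbb Z^q}\gamma_m(\sigma,z+\tau^{-1/2}j).$$
Poisson summation gives
$$b_m=\Big(\frac{2\pi\tau}{m}\Big)^{q/2}\sum_{\xi\in\Lambda}e^{-(\tau-i\sigma)|\xi|^2/(2m)}e^{i\xi\cdot z},\qquad\Lambda=2\pi\sqrt\tau\,\mathbb Z^q.\tag{6}$$
In particular, $(2\partial_\sigma\partial_\alpha-\Delta_z)(b_me^{im\alpha})=0$.

Put $r=|\tau-i\sigma|$, so that $|\gamma_m|=r^{-q/2}e^{-m\tau|z|^2/(2r^2)}$. For $|\sigma|\le\operatorname{diam}\Omega$ and $z$ in the period cell centered at 0, we have
$$|b_m-\gamma_m|\le C,\qquad |b_m|\le Cr^{-q/2},\qquad \operatorname{mean}_z|b_m|^2\le C,\tag{7}$$
uniformly in $\tau$. The first two bounds follow by summing the Gaussians. The third follows from (6) and Parseval's identity, which also show that this mean is independent of $\sigma$.

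A *box* is an open set $\mathcal B=(a_0,a_1)\times\mathcal B'\Subset\Omega\times I_\omega$, in the coordinates $(x_1;x',\theta)$ of some direction $\omega$. If $(a,x',\theta)\in\mathcal B$ and $(x_1,x')\in\partial\Omega$, then $|x_1-a|$ is bounded below. By (7), for such points,
$$|b_m(x_1-a,z)|\le C_{\mathcal B}\quad\text{uniformly in }\tau.\tag{8}$$

**Lemma 3.5** *Let $p\ge5$, let $\mathcal B$ be a box, and let $g\in C_c^\infty(\mathcal B)$. There are profiles $U_\tau$ of zero mean in $\alpha$, with $LU_\tau=0$, such that $[U_\tau]\to0$ and*
$$\langle U_\tau^j\rangle\to0\quad(2\le j<p),\qquad\langle U_\tau^p\rangle\to g^p$$
*in $C^k(\overline Q)$ as $\tau\to0$.*

*Proof* Take $q=1$. For real $h$, let $\Phi=\operatorname{Re}(\gamma_1e^{i\alpha}+h\gamma_2e^{2i\alpha})$ with $\tau=1$, and put
$$\mathcal I(h)=\iint_{\mathbb R^2}\operatorname{mean}_\alpha\Phi^p\,dz\,d\sigma.$$
The integral converges absolutely, since $\int|\Phi|^pdz\le Cr^{1-p/2}$ and $p>4$. As $p$ is odd, $\mathcal I(0)=0$. The derivative $\mathcal I'(0)$ is a positive multiple of $\operatorname{Re}\iint|\gamma_1|^{p-3}\gamma_1^2\overline{\gamma_2}$. The function
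$$\gamma_1^2\overline{\gamma_2}=(1-i\sigma)^{-1/2}\,r^{-1}e^{-2z^2/r^2}$$
has positive real part. We can therefore fix $h$ with $\mathcal I(h)>0$.

Let $\Phi_\tau=\operatorname{Re}(b_1e^{i\alpha}+hb_2e^{2i\alpha})$ and $m_j(\sigma)=\operatorname{mean}_{\alpha,z}\Phi_\tau^j$. We consider only $|\sigma|\le\operatorname{diam}\Omega$. By (7), $|m_j|\le Cr^{1-j/2}$ for $j\ge2$. Put $\ell=a_1-a_0$, and define $\varepsilon_\tau\to0$ by
$$\varepsilon_\tau^p=\ell\,\tau^{p/2-2}/\mathcal I(h).$$
Then $\varepsilon_\tau^j\|m_j\|_{L^1}\to0$ for $2\le j<p$. Indeed, this quantity is $O(\varepsilon_\tau^j|\log\tau|)$ if $j\le4$, and $O(\tau^{2-2j/p})$ if $j>4$.

For $j=p$ and fixed $\sigma$, the first bound in (7) and a rescaling of $z$ give
$$\tau^{p/2-1}m_p(\tau\sigma)=\int_{|z|<1/(2\tau)}\operatorname{mean}_\alpha\big(\Phi+O(\sqrt\tau)\big)^pdz\ \longrightarrow\ \int_{\mathbb R}\operatorname{mean}_\alpha\Phi^p\,dz.$$
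The left-hand side is dominated by $C(1+|\sigma|)^{1-p/2}$. Hence $\varepsilon_\tau^pm_p/\ell$ is an approximate identity.

For $\beta\in[a_0,a_1]$, define
$$U_\tau=\varepsilon_\tau\,g(\beta,x',\theta)\,\Phi_\tau(x_1-\beta,z,\alpha),$$
and extend it periodically in $\beta$. This is a profile with zero mean in $\alpha$, and $LU_\tau=0$. By (8), it is $O(\varepsilon_\tau)$ on $\Sigma$. Finally,
$$\langle U_\tau^j\rangle=\ell^{-1}\varepsilon_\tau^j\,m_j*g^j,$$
where the convolution is in $x_1$. Letting all derivatives fall on $g^j$ gives the stated limits. □

For $p=3$, the same beams produce a derivative.

**Lemma 3.6** *Let $d\ge5$, let $\mathcal B$ be a box, and let $\mathcal K\subset\mathcal B$ be compact. There are $C>0$ and $\chi\in C_c^\infty(\mathcal B')$ with the following property. Let $\varepsilon>0$, and let $G$ be smooth and supported in $\mathcal K$, with*
$$\sup_{x',\theta}\int|G|\,dx_1\le\varepsilon^3.$$
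*Then there are profiles $U_\tau$ of zero mean in $\alpha$, with $LU_\tau=0$, such that*
$$[U_\tau]\le C\varepsilon,\qquad\langle U_\tau^2\rangle=\varepsilon^2\chi^2,\qquad\langle U_\tau^3\rangle\to XG\ \text{ in }C^k(\overline Q)\text{ as }\tau\to0.$$

*Proof* Take $q=4$, and let $k_\tau(\sigma)=\operatorname{mean}_z(b_1^2\overline{b_2})$. Insert (6), and call $\eta$ and $\eta+\zeta$ the frequencies of the two factors $b_1$. This gives
$$k_\tau(\sigma)=C_0\,\tau^2\sum_{\zeta\in\Lambda}e^{-(\tau-i\sigma)|\zeta|^2/4}\Big(\tau^4\sum_{\eta\in\Lambda}e^{-2\tau|\eta+\zeta/2|^2}\Big),\qquad C_0>0.$$
The inner expression is a Riemann sum of a Gaussian. It tends to a positive constant, uniformly in $\zeta$. Let $\psi\in C_c^\infty(\mathbb R)$ be real, and let $\check\psi(s)=\int\psi(\sigma) e^{is\sigma}d\sigma$. After testing against $\psi$, the outer sum is also a Riemann sum, and
$$\int k_\tau\psi\,d\sigma\to C_1\int_{\mathbb R^4}\check\psi(|\zeta|^2/4)\,d\zeta=C_2\int_0^\infty s\,\check\psi(s)\,ds,\qquad C_1,C_2>0.$$
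By Fourier inversion, the last integral has imaginary part $\pi\psi'(0)$. Hence, for some $\kappa>0$,
$$\operatorname{Im}k_\tau\to-\kappa\,\delta_0'\quad\text{in the sense of distributions}.\tag{9}$$

We now place more foci where $G$ is large. Put $\mu=(1+\varepsilon^{-6}G^2)^{1/2}$ and $\ell=a_1-a_0+1$. Define the smooth function $a=a(\beta,x',\theta)$ by
$$\int_{a_0}^a\mu\,dx_1=\beta.$$
Then $a=a_0$ at $\beta=0$, and the hypothesis on $G$ gives $a\ge a_1$ at $\beta=\ell$. Fix $g_1\in C_c^\infty(\mathcal B)$ equal to 1 on $\mathcal K$, and let
$$g_2=-\frac{4\ell}{3\kappa}\,\frac{G}{\varepsilon^3\mu},\qquad\text{so that}\quad|g_2|\le\frac{4\ell}{3\kappa}.$$
For $\beta\in[0,\ell]$, set
$$U^\circ=\varepsilon\operatorname{Re}\big(g_1(a,x',\theta)\,b_1(x_1-a,z)e^{i\alpha}+ig_2(a,x',\theta)\,b_2(x_1-a,z)e^{2i\alpha}\big).$$
This function vanishes near $\beta=0$ and $\beta=\ell$, so it extends periodically to a profile. It satisfies $LU^\circ=0$, and $|U^\circ|\le C\varepsilon$ on $\Sigma$ by (8).

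The mean in $\alpha$ of $(\operatorname{Re}(P_1e^{i\alpha}+P_2e^{2i\alpha}))^3$ is $\frac34\operatorname{Re}(P_1^2\overline{P_2})$. Since $d\beta=\mu\,da$, we obtain
$$\langle(U^\circ)^3\rangle=-\kappa^{-1}(\operatorname{Im}k_\tau)*G.$$
By (9), this tends to $XG$ in $C^k$, because a convergent sequence of distributions converges uniformly on bounded sets of test functions.

It remains to adjust the second moment. By (7), $\langle(U^\circ)^2\rangle=\varepsilon^2N_\tau(x',\theta)$, where $0\le N_\tau\le C_3$ and $N_\tau$ is supported in a compact subset of $\mathcal B'$. Both $C_3$ and this subset are independent of $G$, $\varepsilon$ and $\tau$. Take $\chi_0\in C_c^\infty(\mathcal B')$ equal to 1 on the subset, and put
$$U_\tau=U^\circ+\varepsilon\chi_0\sqrt{2(C_3+1-N_\tau)}\,\cos5\alpha.$$
The added term lies in the kernel of $L$ and leaves the third moment unchanged. The lemma follows with $\chi=\sqrt{C_3+1}\,\chi_0$. □

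**Proposition 3.1** *Assume (H). Let $e\in C^\infty(\overline Q)$, let $\mathcal B$ be a box, and let $g\in C_c^\infty(\mathcal B)$. Put $e'=e+cg^p$. Every $y\in\mathcal Y(f-e)$ is a limit, in the norm $\|\cdot\|_*$, of elements of $\mathcal Y(f-e')$.*

*Proof* Suppose that $p\ge5$, and take the profiles of Lemma 3.5. Then
$$\overline F_\tau(s)=\langle f(s+U_\tau)\rangle-e'\ \longrightarrow\ f(s)+cg^p-e'=f(s)-e,$$
with convergence of the coefficients in $C^k$. By (P), there are $v_\tau\in\mathcal Y(\overline F_\tau)$ converging uniformly to $y$. Apply Lemma 3.4 with $F=f-e'$ and $B=0$. Since $LU_\tau=0$ and $[U_\tau]\to0$, the result follows.

Suppose now that $p=3$. Let $\omega$ be the direction of $\mathcal B$, and let $\chi$ be given by Lemma 3.6 for $\mathcal K=\operatorname{supp}g$. Choose a unit vector $\tilde\omega\ne\omega$ so close to $\omega$ that $\overline{\mathcal B}$ also lies in the slab of $\tilde\omega$. We mark the objects attached to $\tilde\omega$ with a tilde. Then $X\tilde\theta=1-\omega\cdot\tilde\omega=:\nu>0$.

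For small $\varepsilon>0$, choose a smooth periodic function $\phi(\alpha)$ with
$$\langle\phi\rangle=0,\qquad\langle\phi^2\rangle\le\varepsilon^8,\qquad\langle\phi^3\rangle=1.$$
One may take $N^{1/3}\phi_0(N\alpha)$ on $[0,2\pi]$ with $N$ large, where $\phi_0\in C_c^\infty(0,1)$, $\int\phi_0=0$ and $\int\phi_0^3=2\pi$. Put
$$F_\varepsilon=f+\tfrac12\varepsilon^2\chi^2f''-e',\qquad\tilde U=g\,\phi(\alpha),\qquad B=\tfrac2\nu\,\phi(\alpha)\,X\tilde Xg.$$
As $\varepsilon\to0$, we have $\langle F_\varepsilon(s+\tilde U)-B\rangle\to f(s)-e$, with coefficients converging in $C^k$. Also $[\tilde U]\to0$, because $g$ vanishes on $\Sigma$. Moreover, in the direction $\tilde\omega$,
$$(B+\lambda^2\tilde L\tilde U)^\lambda=-c\,XG_\lambda,\qquad G_\lambda=-\frac2{c\nu}\,\phi(\lambda^2\tilde\theta)\,\tilde Xg.$$
By (P) and Lemma 3.4, taking first $\varepsilon$ small and then $\lambda$ large, we find
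$$y_1\in\mathcal Y(F_\varepsilon+cXG_\lambda)$$
with $\|y_1-y\|_*$ as small as we wish.

Since $X\tilde\theta=\nu$, for large $\lambda$ we have $\sup\int|G_\lambda|\,dx_1\le C\langle|\phi|\rangle\le C\varepsilon^4\le\varepsilon^3$. Fix such a $\lambda$ and apply Lemma 3.6 to $G_\lambda$. As $\tau\to0$,
$$\langle f(s+U_\tau)\rangle-e'=F_\varepsilon(s)+c\langle U_\tau^3\rangle\ \longrightarrow\ F_\varepsilon(s)+cXG_\lambda.$$
A second use of (P) and Lemma 3.4, now in the direction $\omega$ and with $B=0$, gives an element of $\mathcal Y(f-e')$ at distance $O(\varepsilon)$ from $y_1$. □

### 3.4 Density of Solutions and Controls

**Theorem 3.1** *Assume (H). Let $\bar y\in C^\infty(\overline Q)$ satisfy $\mathcal P(\bar y)=0$ on $\mathcal D_0\cup\mathcal D_T$. For every $\varepsilon>0$, there is a solution $y\in C^\infty(\overline Q)$ of $\mathcal P(y)=0$ in $Q$ that has the same position and velocity as $\bar y$ at $t=0$ and at $t=T$, and satisfies*
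$$\max_\Sigma|y-\bar y|+\max_{0\le t\le T}\|(y-\bar y)(\cdot,t)\|_{L^2(\Omega)}<\varepsilon.$$

*Proof* We make finitely many changes to $\bar y$. Each belongs to $\mathcal Z$ and is arbitrarily small in $\|\cdot\|_*$.

*A regular potential.* Fix $\omega$. Take a cutoff $0\le\chi(\theta)\le1$, supported in a compact subinterval of $I_\omega$ of length $\delta$ and equal to 1 on a smaller interval. Let $S$ and $K$ be given by Lemma 3.1 for $V_0=f'((1-\chi)\bar y)$. Let $\chi_n\in C_c^\infty(\Omega)$ take values in $[0,1]$ and tend to 1 pointwise. By Lemma 3.2(a), for large $n$ the function
$$y_1=(1-\chi(\theta)\chi_n(x))\,\bar y$$
has a regular potential $f'(y_1)$. Furthermore, $\|y_1-\bar y\|_*\le C\sqrt\delta$, and $e_1=\mathcal P(y_1)$ vanishes on $\mathcal D_0\cup\mathcal D_T$.

*A residual with compact support.* By Taylor's formula, a smooth function that vanishes to infinite order on a closed subset of $\overline Q$ is a $C^k$ limit of its products with cutoffs vanishing near that subset. This applies to $e_1$ on $\mathcal D_0\cup\mathcal D_T$, since these sets are the closures of their interiors. By (P), we may replace $y_1$ by some $y_2\in\mathcal Y(f-e_2)$, where $e_2$ has compact support in $\mathcal V$.

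The surface $\Sigma$ is noncharacteristic. Hence $\mathcal P(y_2+w)=0$ has a unique formal solution $w=\sum_{j\ge2}w_j\rho^j$ along $\Sigma$. The coefficients are determined recursively by local expressions, so they are supported in $\Sigma\cap\operatorname{supp}e_2$. Borel's construction sums this series to a smooth function $w$, with compact support in $\mathcal V$ and with $\|w\|_\infty$ arbitrarily small. The potential $f'(y_2+w)$ is then regular, and $\mathcal P(y_2+w)$ vanishes to infinite order on $\Sigma$. Cutting off and using (P) again, we reach
$$y_3\in\mathcal Y(f-e_3),\qquad e_3\in C_c^\infty(\mathcal V\cap Q).$$

*Cancellation of the residual.* Boxes cover $\mathcal V\cap Q$ by Sect. 2.1. So $-e_3$ is a finite sum of functions $h$, each compactly supported in a box. Let $\psi$ be a cutoff in that box, equal to 1 on $\operatorname{supp}h$. Then $ph$ is the coefficient of $s$ in $(\psi+sh)^p$. It is therefore a linear combination of the functions $(\psi+sh)^p$ for $s=0,\dots,p$. Since $p$ is odd, real coefficients can be absorbed into the $p$-th powers, and
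$$e_3+cg_1^p+\dots+cg_N^p=0,$$
with each $g_j$ smooth and compactly supported in a box. After $N$ applications of Proposition 3.1, we obtain the required element of $\mathcal Y(f)$. □

**Theorem 3.2** *Assume (H), and let $(y^0,y^1)$ be admissible. The closure in $C(\Sigma)$ of the set of null controls is*
$$\{u\in C(\Sigma):\ u(\cdot,0)=y^0|_{\partial\Omega},\ u(\cdot,T)=0\}.$$
*In particular, the null controls are dense in $L^2(\Sigma)$. If $y^0=0$ on $\partial\Omega$, then for every $\varepsilon>0$ there is a null control with $|u|\le\varepsilon$ on $\Sigma$.*

*Proof* The displayed set is closed and contains every null control. Let $u$ belong to it. Take a function given by admissibility, and multiply it by a cutoff equal to 1 near $\mathcal D_0$ and to 0 near $\mathcal D_T$. Call the result $y_-$. The continuous function $u-y_-|_\Sigma$ vanishes at $t=0$ and $t=T$. It is therefore uniformly close to the trace of a smooth $\psi$ with compact support in $\mathcal V$. Since $f(0)=0$, Theorem 3.1 applies to $\bar y=y_-+\psi$. □

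We pass to networks through a theorem of Pinkus [15, Theorem 4.1]. It implies that every function in $C^2(\mathbb R^{d+1})$ is a limit in $C^2(\overline Q)$ of networks with one hidden layer and activation $\tanh$.

**Corollary 3.1** *Assume (H), and let $\Gamma_D\subset\partial\Omega$ be arbitrary.*

*(a) Let $y\in C^\infty(\overline Q)$ satisfy (1) and vanish on $\Gamma_D\times[0,T]$. There are $\tanh$ networks $\hat y_n$ with one hidden layer such that*
$$\mathcal E_\infty(\hat y_n)\to0,\qquad\max_\Sigma|\hat y_n-y|\to0,\qquad\|\hat y_n-y\|_{C([0,T];L^2(\Omega))}\to\infty.$$

*(b) If $(y^0,y^1)$ are admissible and $y^0=0$ on $\partial\Omega$, then the infimum of $\mathcal E_\infty$ over such networks is zero. This holds even when $\Gamma_D=\partial\Omega$, that is, when there is no control.*

*Proof* For (a), fix a nonzero $\psi\in C_c^\infty(\mathcal V\cap Q)$. Apply Theorem 3.1 to $\bar y=y+n\psi$ with $\varepsilon=1/n$, and approximate the resulting solution closely enough in $C^2$ by a network. For (b), approximate the solutions with $|u|\le1/n$ given by Theorem 3.2. □

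**Remark 3.1** Part (a) excludes every bound of the state error by a modulus of continuity of the residuals and the control error, if the modulus is independent of the network. Changing the collocation points or the Lebesgue exponent in the loss does not help. The corollary does not say that a given optimizer will find these networks, and it does not exclude estimates whose constants depend on bounds for the network.

**Remark 3.2** Null controls are in general not unique, even for linear equations. The control estimate in [6, Theorem 3.1] should therefore be read as a bound on the distance to the set of null controls. Under the assumptions of Theorem 3.2, this distance in $L^2(\Sigma)$ is zero for every function, so it says nothing about a computed control.

## 4 Examples and Limitations

### 4.1 Example 1: Defocusing Powers

Assume (H) with $f(s)=s^p$. Smooth compactly supported data on $\mathbb R^d$ have global smooth solutions if $d=2$ (see [19]), and also if $d=3$ and $p=5$ [7]. In these cases all data in $C^\infty(\overline\Omega)^2$ are admissible, whatever their size.

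For any nonzero admissible data, the infimum of $\|u\|_{L^2(\Sigma)}$ over null controls is zero. It is not attained, because the energy
$$E(t)=\int_\Omega\Big(\tfrac12y_t^2+\tfrac12|\nabla y|^2+\tfrac1{p+1}y^{p+1}\Big)dx$$
is conserved when $u=0$. So there is no null control of minimal $L^2$ norm, which is the object used to define the generalization error in [6, (11)].

The maximum norm in Theorem 3.2 cannot be replaced by the $C^1$ norm. Indeed, let $y$ solve (1), and put
$$E_*=\max_tE(t),\qquad N=\|u\|_{H^1(\Sigma)}^2+\|u\|_{L^{p+1}(\Sigma)}^{p+1}.$$
The energy identity gives $E_*\le\|u_t\|_{L^2(\Sigma)}\|\partial_{\mathbf n}y\|_{L^2(\Sigma)}$. The classical multiplier $\mathbf n\cdot\nabla y$, with $\mathbf n$ a smooth extension of the normal [11], gives $\|\partial_{\mathbf n}y\|_{L^2(\Sigma)}^2\le C(E_*+N)$. Hence $E(0)\le CN$.

### 4.2 Example 2: The One-Dimensional Equation

In one dimension there is no focusing, and a standard argument gives stability.

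**Proposition 4.1** *Let $\Omega=(0,1)$ and $T>0$, and let $f$ be any real polynomial of degree $p\ge1$. Let $y\in C^2(\overline Q)$ solve $\mathcal P(y)=0$. There are $\eta_0,C>0$, depending only on $f$, $T$ and $\|y\|_\infty$, with the following property. If $\hat y\in C^2(\overline Q)$, $w=\hat y-y$, and*
$$\eta:=\|\mathcal P(\hat y)\|_{L^1(Q)}+\|w(\cdot,0)\|_{L^p}+\|w_t(\cdot,0)\|_{L^1}+\|w\|_{L^p(\Sigma)}\le\eta_0,$$
*then $\max_t\|w(\cdot,t)\|_{L^p}\le C\eta$.*

*Proof* Use d'Alembert's formula with reflections. The initial position and the boundary values contribute finitely many translates and reflections of themselves. The remaining terms are bounded pointwise by $C(\|w_t(\cdot,0)\|_{L^1}+\int_0^t\|\Box w\|_{L^1})$. Since $|\Box w|\le|\mathcal P(\hat y)|+C(|w|+|w|^p)$, the function $m(t)=\|w(\cdot,t)\|_{L^p}$ satisfies
$$m(t)\le C\eta+C\int_0^t(m+m^p)\,ds.$$
As long as $m\le1$, Gronwall's lemma gives $m\le C\eta$. For small $\eta_0$, this bound extends to $[0,T]$ by continuity. □

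Thus Theorem 3.1 and Corollary 3.1(a) fail for $d=1$. For $p=2$, the proposition bounds the state error by the $L^2$ residuals and the $L^2$ control error, once these are small. This covers the equation of [6, Experiment 3].

## 5 Conclusions

Under (H), a pointwise bound on the boundary control does not restrict which admissible data, with position vanishing on the boundary, can be stopped in time $T$. Small oscillations on the boundary focus in the interior and act there as a distributed control. For the same reason, the linear error analysis of [6] cannot be extended to these equations uniformly over networks, even with all residuals measured in the maximum norm. An extension needs further information, such as derivatives of the boundary error or a bound on the state.

Several questions remain open.

- The cubic equation in dimensions 2, 3 and 4 is not covered, because Lemma 3.6 uses four transverse variables.
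- For defocusing powers under (H), the controls can be small in $C^0$ but not in $C^1$. Our frequencies are not quantified, and we do not know the threshold in the Hölder scale.
- Our exact controls act on the whole boundary. We do not know whether uniformly small exact controls exist on a general part of it that satisfies the geometric control condition.
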